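# Matching the Oracle in Switching Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Switching Latent Bandit, a hidden Markov chain with an unknown transition matrix selects among known bandit instances. The existing polynomial-time guarantee compares each pull with the one a myopic oracle would make after the learner's own history. We ask whether a learner can earn what the oracle earns when it plays by itself.

In the worst case it cannot. Unless NP = RP, no polynomial-time learner secures even a constant fraction of the oracle's reward. A small random perturbation of the transition matrix changes the answer. If the perturbation has size $\rho$, we give a polynomial-time algorithm with regret $\widetilde{\mathcal O}(\sqrt T+\rho^{-2})$, and we show that efficient learners cannot improve the exponent of $\rho$.

The algorithm competes with any planner, used as a black box, without requiring it to be near-optimal, continuous or stable. It extends to POMDPs with a known observation model.

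## 1 Introduction

Latent Bandits describe decision problems in which rewards depend on a hidden condition, such as the mood of a user or the regime of a market. In the Switching Latent Bandits of Russo et al. (2024), this condition follows a Markov chain. The reward distributions are known, while the transition matrix $P$ must be learned.

Optimal planning under partial observability is intractable in general. Russo et al. therefore adopt a cheaper benchmark: an oracle that knows $P$, maintains a belief over the states, and pulls the arm with the highest expected immediate reward. Their explore-then-commit algorithm, SL-EC, has regret of order $T^{2/3}$.

In that analysis, the oracle's belief is computed from the learner's pulls and rewards. An oracle playing by itself would pull other arms and hold other beliefs. This leads to our question: *can an efficient learner collect the reward that the oracle actually collects?* The oracle is easy to run and $P$ is easy to estimate, so one would expect so.

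**Contributions.**

- We show that the task is NP-hard, even approximately (Theorem 6.2). There are instances where the oracle earns $0.99T$ and a given efficient learner earns at most $0.01T$. The oracle reads the solution of a hard problem from digits of $P$ that are too fine to estimate.
- We give a procedure that makes any policy robust to model error (Lemma 6.1). Its loss is proportional to the one-step prediction errors along the trajectory, with a factor that does not depend on the policy.
- We present SL-Match, which has regret $\widetilde{\mathcal O}(\sqrt T+\rho^{-2})$ against any planner on $\rho$-smoothed instances (Theorem 6.1). It uses polynomially many operations and planner calls.

Together, the two theorems show that the oracle becomes efficiently matchable at horizon $T\approx\rho^{-2}$, up to factors polynomial in the instance parameters.

## 2 Related Works

**Learning with a hidden Markov state.** Zhou et al. (2021) obtain $\widetilde{\mathcal O}(T^{2/3})$ regret against the optimal policy, learning the reward distributions as well. Russo et al. (2025) obtain $\widetilde{\mathcal O}(\sqrt T)$ in POMDPs whose known observation model has full rank for every action. Both assume a solver for the optimistic planning problem, and both use the bounded span of the optimal bias function. We know of no earlier polynomial-time guarantee in this model against a belief-based policy run on its own trajectory.

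**Benchmarks that are not optimal.** Our regret is a policy regret in the spirit of Arora et al. (2012). Feige et al. (2014) study stateful reference policies under adversarial rewards.

The closest results concern restless bandits:

- Jung and Tewari (2019) bound the Bayesian regret of Thompson sampling against an arbitrary map from models to policies, with episodic resets and a known prior.
- Jung et al. (2019) remove the resets by assuming that the benchmark has bounded span.
- Barak et al. (2026) obtain logarithmic regret against a myopic genie, through an analysis based on reward gaps and a term accounting for the genie's different history.

Our upper bound needs no resets, gaps or span condition, and the center of the smoothing distribution is unknown.

In combinatorial bandits, Lin et al. (2015) and Kong et al. (2021) measure regret against a greedy algorithm. They show that near ties can cost the inverse square of the gap, a phenomenon related to our $\rho^{-2}$ term.

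**Techniques.** We use the following existing ideas:

- smoothed analysis (Spielman and Teng, 2004);
- localization around a pilot estimate (Le Cam, 1986);
- the exchangeability of the true model and a posterior sample (Osband et al., 2013);
- optimism through repeated sampling (Agrawal and Jia, 2017);
- Hellinger bounds for posteriors (Zhang, 2006);
- the elliptical potential (Abbasi-Yadkori et al., 2011).

Our climbing step resembles the method of Aldous and Vazirani (1994). Hiding a random constraint in the latent state goes back to Papadimitriou and Tsitsiklis (1987).

## 3 Preliminaries

There are $S\ge2$ states, $I$ arms and $V$ possible rewards in $[0,1]$. The first state has law $\nu$, and the states evolve according to $P$. Pulling arm $a$ in state $s$ gives reward $r$ with probability $O(r|s,a)$. The action observation matrix $O\in\mathbb R^{IV\times S}$ has one row for each pair $(a,r)$.

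A *history* $c$ is a finite sequence of pairs $(a,r)$, each of which is possible in at least one state. Its length is $|c|$. The belief and the predicted reward distribution are defined by $b_P(\emptyset)=\nu$ and

$$b_P(c,a,r)(s')\propto\sum_s b_P(c)(s)\,O(r|s,a)\,P(s,s'),\qquad p_P(r|c,a)=\sum_s b_P(c)(s)\,O(r|s,a).$$

Sums over $r$ range over the rewards that are possible for the arm in question. We write TV for total variation distance and $x_+=\max(x,0)$. The notation $\widetilde{\mathcal O}$ hides logarithms of $T$, $S$, $I$ and $1/\epsilon$.

## 4 Problem Formulation

The learner knows $O$, $\nu$ and the horizon $T\ge2$, but not $P$. We keep the two assumptions of Russo et al. (2024) and extend the first to $\nu$.

**Assumption 4.1.** *All entries of $P$ and $\nu$ are at least a known $\epsilon>0$.*

**Assumption 4.2.** *The matrix $O$ has full column rank, with smallest singular value $\sigma>0$.*

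### 4.1 Planners and Policy Regret

A *planner* is a measurable map $f$ that returns an arm $f(P,c)$ for every transition matrix and history. Randomized planners are covered by conditioning on their seed. The *myopic planner* maximizes $\sum_r r\,p_P(r|c,a)$ over $a$, with any fixed tie-breaking rule.

Let $J^f_T(P)$ be the expected total reward of the policy $f(P,\cdot)$ in the model $P$. The *policy regret* of a learner is

$$\mathfrak R^f(P,T)=J^f_T(P)-\mathbb E_P\sum_{t=1}^T r_t .$$

Accurate estimation followed by greedy play does not control this quantity.

**Example 4.1.** Let $\nu$ be uniform on two states, with $P(1,1)=0.5$ and $P(2,1)=0.1$. In the two states, arm 1 pays $(1,0)$, arm 2 pays $(0,0.4)$, and arm 3 pays $(0.35,0.35)$. Let $x$ be the belief in state 1, which always lies in $[0.1,0.5]$.

Arms 1 and 2 reveal the state and lead to $x\in\{0.5,0.1\}$. At these two beliefs the myopic arms are 1 and 2, respectively. The oracle thus earns at least $0.36$ per round.

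A pull of arm 3 leads to $x\in[0.14,0.3]$, where arm 3 is again myopic. If SL-EC ends its $T_0$ exploration rounds with arm 3, its policy regret is at least $T/100-T_0$, even when its estimate of $P$ is exact. All comparisons are strict, so linear regret persists under small perturbations of $P$ and of the estimate.

### 4.2 Smoothed Instances

Let $d=S(S-1)$ and $\mathcal C=[-1,1]^d$. For $u\in\mathcal C$, let $D(u)$ be the $S\times S$ matrix whose first $S-1$ columns contain $u$ and whose rows sum to zero. Its entries are at most $S$ in absolute value.

**Definition 4.1.** *In a $\rho$-smoothed instance, an adversary chooses $O$, $\nu$ and a transition matrix $\bar P$ with entries at least $\epsilon+2S\rho$. The true matrix is $P=\bar P+\rho D(u)$, with $u$ uniform on $\mathcal C$. The learner knows $\rho$ but not $\bar P$.*

## 5 Proposed Approach

We use the parameters

$$L=\Big\lceil\frac1\epsilon\log\frac{2T}\epsilon\Big\rceil,\qquad H=\lceil\sqrt T\rceil,\qquad \Delta=\frac{3(L+2)}\epsilon,\qquad K=\Big\lceil\frac{T^3}{\epsilon^2}\Big\rceil,$$

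$$R=\min\Big\{\frac\rho d,\ \frac{\epsilon^2}{4SLT^{1/4}}\Big\},\qquad N=2\Big\lceil\frac{32I^4(d+1)^2}{\sigma^4\epsilon^2R^2}\log(3S^2T)\Big\rceil .$$

The first $N$ rounds are used for exploration. The remaining rounds are divided into *windows* of length $H$, the last one possibly shorter. For $t>N$, let $g_t$ be the real history of rounds $N+1,\dots,t-1$, and set

$$p_t(r;P')=p_{P'}(r|g_t,a_t).$$

### 5.1 Tracking a Simulated Oracle

Example 4.1 shows that one pull can send a policy into a worse regime forever. We therefore show the planner an imagined history, which the learner is free to edit.

Fix a window $\{t_0+1,\dots,t_1\}$ and a candidate matrix $P'$. For $|c|\ge t_0$, let $W_{P'}(c)\in[0,H]$ be the expected reward of $f(P',\cdot)$ in rounds $|c|+1,\dots,t_1$ of the model $P'$, given the history $c$. This value is zero when $|c|\ge t_1$. Let $\widehat W$ be an estimate of it, obtained from simulated rollouts, with error at most $1/4$.

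**Algorithm 1 (Tracking).** The input is $P'$ and an imagined history $c$ of length $t_0$. The procedure stops after real round $t_1$.

1. *Climb.* Simulate $2H^2$ independent $L$-step continuations $c'$ of $c$, using the policy $f(P',\cdot)$ in the model $P'$. If one has $\widehat W(c')>\widehat W(c)+1/2$, replace $c$ by it and repeat this step.
2. *Synchronize.* For $L$ real rounds, pull $a=f(P',c)$, observe $r$, and append $(a,r)$ to $c$.
3. *Follow.* Let $a=f(P',c)$. Estimate the value of every extension $(c,a,r')$, and let $r^*$ maximize the estimate. Pull $a$ and observe $r$.
   - If $\widehat W(c,a,r)\ge\widehat W(c,a,r^*)-\Delta-1/2$, append $(a,r)$ and repeat this step.
   - Otherwise, append $(a,r^*)$ and return to Step 1.

The learner thus replaces any observation that would badly damage the planner's future. Climbing ensures that the resulting mismatch with reality is cheap to repair.

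### 5.2 The SL-Match Algorithm

The value of a planner may be discontinuous in $P$, so we choose candidates by sampling. The likelihood of a hidden Markov model need not be log-concave. Near a pilot estimate, however, it can be replaced by a product of affine functions.

**Algorithm 2 (SL-Match).**

1. Pull uniformly random arms for $N$ rounds and compute the estimate $\widehat P$ of Lemma C.2.
2. Draw $U$ uniformly from $\mathcal C$. Set $P_0=\widehat P+\frac{Rd}{d+1}D(U)$ and $P_\theta=P_0+RD(\theta)$ for $\theta\in\mathcal C$. Discard all exploration data except $P_0$. If $\widehat P$ is undefined or some $P_\theta$ has an entry below $\epsilon$, play arbitrarily from now on.
3. For $t>N$, define
$$\phi_t(r)=\nabla_\theta\, p_t(r;P_\theta)\big|_{\theta=0},\qquad q_t(r;\theta)=p_t(r;P_0)+\langle\phi_t(r),\theta\rangle .$$
4. At the start of each window $\{t_0+1,\dots,t_1\}$:
   - Draw $\theta_1,\dots,\theta_K$ independently from the density on $\mathcal C$ proportional to $\mathcal L(\theta)=\prod_{N<t\le t_0}q_t(r_t;\theta)$.
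   - For each $i$, simulate a history $c_i$ of length $t_0$ by running $f(P_{\theta_i},\cdot)$ in the model $P_{\theta_i}$.
   - Run Algorithm 1 from the pair $(P_{\theta_i},c_i)$ with the largest estimated value.

**Implementation.** The analysis treats all samples as exact and all estimates as accurate. Formally, it clips each estimate to $[W-1/4,W+1/4]$, an operation that does not involve the true matrix.

By (P.4) below, $\log\mathcal L$ is concave and $T$-Lipschitz, so Proposition C.3 provides a sampler. The gradients are obtained by differentiating the belief recursion, and Section A.1 shows that a climb can be capped at $H$ passes. By Hoeffding's inequality and a union bound, polynomially many rollouts and sampler steps reproduce the ideal run except with probability $1/T$. This adds at most 1 to the regret.

## 6 Theoretical Analysis

The proofs are in Appendix A. We begin with the guarantee for Algorithm 1, which uses neither smoothing nor Assumption 4.2.

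**Lemma 6.1.** *Suppose that $P$, $P'$ and $\nu$ have entries at least $\epsilon$, and that $P\le(1+1/L)P'$ entrywise. For every planner, Algorithm 1 started from $(P',c)$ in the environment $P$ satisfies*

$$\mathbb E\sum_{t=t_0+1}^{t_1}r_t\ \ge\ W_{P'}(c)-\Delta-(\Delta+2)\,\mathbb E\sum_{t=t_0+1}^{t_1}\Big(\mathrm{TV}\big(p_t(\cdot;P),p_t(\cdot;P')\big)+\frac2T\Big).$$

*The expectations are conditional on $P$ and on the learner's information at the start of the procedure.*

Inequalities of this form usually come from a bound on the span of a bias function. Here the role of the span is played by $\Delta=\widetilde{\mathcal O}(\epsilon^{-2})$, whatever the planner is.

### 6.1 Regret Upper Bound

**Theorem 6.1.** *Under Assumptions 4.1 and 4.2, for every planner $f$ and every $\rho$-smoothed instance, SL-Match satisfies*

$$\mathbb E_u\big[\mathfrak R^f(P,T)_+\big]\le N+\widetilde{\mathcal O}\Big(\frac{S^2}{\epsilon^2}\sqrt T\Big)=\widetilde{\mathcal O}\Big(\frac{I^4S^6}{\sigma^4\epsilon^8}\sqrt T+\frac{I^4S^8}{\sigma^4\epsilon^2\rho^2}\Big).$$

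*It uses $\mathrm{poly}(S,I,V,1/\epsilon,T)$ arithmetic operations, random draws and calls to $f$.*

The bound concerns the positive part of the regret, so gains on some matrices cannot hide losses on others.

**Corollary 6.1 (Almost every matrix).** *Fix $O$, $\nu$ and $f$, and run SL-Match with $R=\epsilon^2/(4SLT^{1/4})$, which does not involve $\rho$. For Lebesgue-almost every $P$ with entries above $\epsilon$, we have $\mathfrak R^f(P,T)\le\widetilde{\mathcal O}(\sqrt T)$ along the horizons $T=2^j$.*

**Corollary 6.2 (POMDPs).** *Suppose that each action $a$ has its own transition matrix $P_a$, smoothed independently as in Definition 4.1. Suppose also that each block $O_a=(O(r|s,a))_{r,s}$ has full column rank, with smallest singular value at least $\sigma$. Then a version of SL-Match with polynomial cost achieves, for every planner,*

$$\mathbb E_u\big[\mathfrak R^f(P,T)_+\big]\le\mathrm{poly}(S,I,1/\epsilon,1/\sigma)\cdot\widetilde{\mathcal O}(\sqrt T+\rho^{-2}).$$

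This is the model of Russo et al. (2025). On smoothed instances, their optimistic solver can thus be replaced by any planning heuristic, which then becomes the benchmark.

### 6.2 Computational Lower Bound

A learner is *efficient* if it is randomized and runs in time polynomial in $T$ and in the length of its input.

**Theorem 6.2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix $\eta\in(0,1)$, an even integer $k\ge2$, and an efficient learner. There are smoothed instances with arbitrarily large $S$, uniform $\nu$, and*

$$I,\ V,\ 1/\epsilon,\ 1/\sigma\le S^3,\qquad T=S^k,\qquad \rho=S^{-3}T^{-1/2},$$

*on which the following holds for every $P$ in the support. The myopic oracle has expected reward at least $(1-\eta)T$, while the learner has expected reward at most $\eta T$. Moreover, each block $O_a$ has full column rank and smallest singular value at least $S^{-3}$.*

Take $\eta=1/4$ and $k$ large. Unless NP = RP, it follows that no efficient learner has smoothed policy regret

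$$\mathrm{poly}(S,I,V,1/\epsilon,1/\sigma)\cdot\big(T^{1-c}+\rho^{-2+c}\big)$$

for any $c>0$. In particular, neither the smoothing nor the exponent of $\rho$ in Theorem 6.1 can be avoided.

The reduction only simulates the learner. Hence, in the arithmetic model of Theorem 6.1, a better learner would solve an NP-hard problem with polynomially many operations of that model.

## 7 Discussion and Conclusions

The myopic oracle is easy to run, and its choices are easy to approximate one round at a time. Its total reward is nevertheless NP-hard to attain. The obstacle disappears once the learner can estimate $P$ more finely than the scale at which an adversary controls it. Beyond that horizon, every planner can be matched with polynomial overhead.

We have not optimized the polynomial factors, and the algorithm is not meant as a practical method in its present form. The lower bound concerns the exponent of $\rho$. We do not know whether $\sqrt T$ is optimal for fixed $\rho$.

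## A Theoretical Results

This appendix proves Lemma 6.1 (Section A.1), Theorem 6.1 (Section A.2), its corollaries (Section A.3) and Theorem 6.2 (Section A.4).

### A.1 Proof of Lemma 6.1

Write $W=W_{P'}$. The imagined history is always at least as long as the real one, so its value is zero when the window ends. We first bound the cost of Steps 1 and 2, and then that of Step 3.

**Steps 1 and 2 lower $W$ by at most $\Delta$ in expectation.** Call $c$ *flat* if a simulated $L$-step continuation $c'$ has $W(c')>W(c)+1$ with probability at most $1/H$.

Each replacement in Step 1 strictly increases $W$. The new history therefore has positive value and length below $t_1$, so there are at most $H$ passes. A pass ends the climb only if all its samples satisfy $W(c')\le W(c)+1$. Hence the climb ends at a history that is not flat with probability at most

$$H(1-1/H)^{2H^2}\le 1/H .$$

Suppose that it ends at a flat $c$, and put $X=W(c')-W(c)$. Under simulation, $-\mathbb EX$ is the expected reward of at most $L$ rounds, so $\mathbb EX\ge-L$. Flatness gives $\mathbb EX_+\le2$. Therefore

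$$\mathbb E(-X)_+\le L+2. \tag{P.1}$$

Now compare the probability of a path of $L$ states and rewards in Step 2 with its probability under simulation. The reward factors are equal. The first state has simulated probability at least $\epsilon$, and each transition factor has ratio at most $1+1/L$. The real probability is thus at most $e/\epsilon$ times the simulated one. If the window ends during Step 2, complete the path fictitiously; the final value is zero either way.

Combining this with (P.1) and the non-flat case, the expected decrease of $W$ is at most

$$\frac{e(L+2)}\epsilon+\frac1H\cdot H\le\Delta. \tag{P.2}$$

**Step 3.** Condition on the estimates and write $w^*=\widehat W(c,a,r^*)$. Define $Y(r)=W(c,a,r)$ if the observation $r$ would be kept, and $Y(r)=W(c,a,r^*)-\Delta$ if it would be replaced. In the second case,

$$Y(r)\ge w^*-\Delta-\tfrac14>\widehat W(c,a,r)+\tfrac14\ge W(c,a,r).$$

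So $Y(r)\ge W(c,a,r)$ for every $r$, and

$$\sum_r p_{P'}(r|c,a)\,\big(r+Y(r)\big)\ge W(c).$$

In both cases $Y(r)\in[w^*-\Delta-\frac34,\ w^*+\frac14]$. Thus $r+Y(r)$ ranges over an interval of length at most $\Delta+2$.

Whenever Step 3 is executed in a round $t$, the histories $c$, $g_t$ and the full real history share their last $L$ pairs. By Lemma C.1(i), the true conditional law of $r_t$ is within $1/T$ of $p_t(\cdot;P)$, and $p_{P'}(\cdot|c,a)$ is within $1/T$ of $p_t(\cdot;P')$. Given the past, we obtain

$$\mathbb E[r_t+Y(r_t)]\ge W(c)-(\Delta+2)\Big(\mathrm{TV}\big(p_t(\cdot;P),p_t(\cdot;P')\big)+\frac2T\Big). \tag{P.3}$$

**Summation.** Group each execution of Step 3 with the Steps 1 and 2 that it triggers, if any. By (P.2), the expected value of $W$ at the end of the group, given $r_t$, is at least $Y(r_t)$. Hence (P.3) telescopes over the at most $H$ groups. The initial Steps 1 and 2 cost at most $\Delta$, the rewards of Step 2 are nonnegative, and the final value of $W$ is zero. This gives the claim. ∎

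### A.2 Proof of Theorem 6.1

We may assume $N<T$. The proof compares the real interaction with one in which $\mathcal L$ is the exact likelihood.

**Localization.** Let $\mathcal E$ be the event of Lemma C.2, which has probability at least $1-1/T$ for every $P$. On $\mathcal E$, we have $P=P_{\theta^*}$ for some $\theta^*\in\mathcal C$, and $P_0$ belongs to

$$\mathcal B=\bar P+(\rho+R)D(\mathcal C).$$

Since $2R\le\rho$, every $P_\theta$ has entries at least $\epsilon$ whenever $P_0\in\mathcal B$. Put

$$\alpha=\frac{2SR}{\epsilon^2}\le\frac1{2LT^{1/4}}\le\frac{\epsilon}{2T^{1/4}} .$$

Any two of the matrices $P_\theta$ have entrywise ratio at most $1+2SR/\epsilon\le1+1/L$. Thus Lemma 6.1 applies in every window.

**Linearization.** Write $p^0_t=p_t(\cdot;P_0)$. Apply Lemma C.1(ii), with $\kappa=SR/\epsilon$, along the segment from $P_0$ to $P_\theta$. On this segment the prediction is at most $e^\alpha p^0_t\le2p_t^0$. Taylor's theorem gives

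$$|\langle\phi_t(r),\theta\rangle|\le\alpha\,p_t^0(r),\qquad |p_t(r;P_\theta)-q_t(r;\theta)|\le\frac{5\alpha^2}{2\epsilon}\,p_t^0(r)\le\frac{p_t^0(r)}{2\sqrt T}. \tag{P.4}$$

Since $\sum_r\phi_t(r)=0$, each $q_t(\cdot;\theta)$ is a probability distribution lying between $p_t^0/2$ and $3p_t^0/2$. Moreover,

$$\mathrm{TV}\big(p_t(\cdot;P_\theta),q_t(\cdot;\theta)\big)\le\frac1{4\sqrt T},\qquad \chi^2\big(p_t(\cdot;P_\theta)\,\|\,q_t(\cdot;\theta)\big)\le\frac1T. \tag{P.5}$$

**Change of measure.** For each window $j$, draw an auxiliary history $c_j^*$ by running $f(P,\cdot)$ in an independent copy of the model $P$ up to the start of that window. The learner does not see it. Put $W_j^*=W_P(c^*_j)$. Then $\mathbb E[W_j^*|P]$ is exactly the oracle's expected reward in window $j$.

Call *record* the collection of $P_0$, $\theta^*$, the auxiliary histories, and everything the learner observes or draws during the windows. Let $\mathbb P$ be the real law, including the draw of $P$. We define two other laws of the record:

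- Under $\mathbb Q_1$, the matrix $P_0$ is uniform on $\mathcal B$, the vector $\theta^*$ is uniform on $\mathcal C$, and $s_{N+1}\sim\nu$, all independently. The environment is $P_{\theta^*}$, so $r_t$ has conditional law $p_t(\cdot;P_{\theta^*})$.
- The law $\mathbb Q_2$ is the same, except that $r_t$ is drawn from $q_t(\cdot;\theta^*)$.

Use the first $S-1$ columns as coordinates for matrices. Restricted to $\mathcal E$, the real density of $(P,P_0,s_{N+1})$ is at most $(2\rho)^{-d}\big(\frac{2Rd}{d+1}\big)^{-d}$. On its support, the density under $\mathbb Q_1$ is at least $\epsilon\,(2\rho+2R)^{-d}(2R)^{-d}$. The ratio is at most

$$\frac1\epsilon\Big(1+\frac R\rho\Big)^d\Big(1+\frac1d\Big)^d\le\frac{e^2}\epsilon .$$

Given this triple, the rest of the record has the same law under $\mathbb P$ and $\mathbb Q_1$, because the learner kept only $P_0$.

By (P.5) and successive conditioning, $\mathbb E_{\mathbb Q_2}[(d\mathbb Q_1/d\mathbb Q_2)^2]\le(1+1/T)^T\le e$. The Cauchy–Schwarz inequality then gives, for every event $A$ determined by the record,

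$$\mathbb P(\mathcal E\cap A)\le\frac{13}\epsilon\sqrt{\mathbb Q_2(A)}. \tag{P.6}$$

**Optimism under $\mathbb Q_2$.** Fix a window $j$. Given the learner's information before sampling, $\theta^*$ has density proportional to $\mathcal L$. The pair $(\theta^*,c_j^*)$ and the $K$ sampled pairs are therefore conditionally i.i.d. The first has strictly the largest value with probability at most $1/(K+1)$. If $W_j$ is the value of the selected pair, then

$$\mathbb Q_2\big(W_j<W_j^*-\tfrac12\big)\le 1/K. \tag{P.7}$$

**Concentration under $\mathbb Q_2$.** Let $Z$ be the average of $\mathcal L$ over $\mathcal C$, and let $\theta^\circ$ maximize $\mathcal L$. On the set $(1-1/T)\theta^\circ+\mathcal C/T$, each nonnegative affine factor of $\mathcal L$ is at least $1-1/T$ times its value at $\theta^\circ$. Hence $Z\ge T^{-d}\max\mathcal L/4$.

Condition on $P_0$, and let $g$ be the real history from round $N+1$ to the start of the window. Let $\pi(g)$ be the product of the conditional probabilities of the learner's pulls along $g$, which does not depend on $\theta^*$. With respect to the uniform laws on $\mathcal C$, the density of $(\theta^*,\theta_i,g)$ is

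$$\pi(g)\,\frac{\mathcal L(\theta^*)\mathcal L(\theta_i)}Z\le4T^d\,\pi(g)\sqrt{\mathcal L(\theta^*)\mathcal L(\theta_i)} .$$

Put $h_t^2=1-\sum_r\sqrt{q_t(r;\theta^*)\,q_t(r;\theta_i)}$. Multiply the last inequality by $\exp(\sum_t h_t^2)$ and sum over $g$, starting from its last round. Each round contributes a factor $(1-h_t^2)e^{h_t^2}\le1$. Therefore

$$\mathbb E_{\mathbb Q_2}\exp\Big(\sum_{N<t\le t_0}h_t^2\Big)\le4T^d .$$

By Markov's inequality, except with probability $1/K$, all $K$ samples satisfy

$$\sum_{N<t\le t_0}h_t^2\le\log(4T^dK^2). \tag{P.8}$$

Let $\mathcal G$ be the event that, in every window, $W_j\ge W_j^*-1/2$ and all samples satisfy (P.8). By (P.7) and a union bound, $\mathbb Q_2(\mathcal G^c)\le2T/K$. Hence (P.6) gives

$$\mathbb P(\mathcal E\cap\mathcal G^c)\le19/T. \tag{P.9}$$

**Prediction errors.** Define $G_t=\sum_r\phi_t(r)\phi_t(r)^\top/p_t^0(r)$. The first bound in (P.4) means that $\|\phi_t(r)\|_1\le\alpha p_t^0(r)$, so $\operatorname{tr}G_t\le\alpha^2$. For $x=\theta^*-\theta_i$, the bound $q_t\le3p_t^0/2$ and the Cauchy–Schwarz inequality give, respectively,

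$$h_t^2\ge\frac{x^\top G_tx}{12},\qquad \mathrm{TV}\big(q_t(\cdot;\theta^*),q_t(\cdot;\theta_i)\big)\le\frac12\sqrt{x^\top G_tx}. \tag{P.10}$$

Let $B_j$ be the sum of $G_t$ over window $j$, and let $\Lambda_j=\mathrm{Id}+\sum_{j'<j}B_{j'}$. Let $x_j$ be $\theta^*$ minus the parameter selected in window $j$. On $\mathcal G$,

$$x_j^\top\Lambda_jx_j\le\beta:=4d+12\log(4T^dK^2).$$

Since $\operatorname{tr}(\Lambda_j^{-1}B_j)\le H\alpha^2\le1$, we have

$$x_j^\top B_jx_j\le\beta\operatorname{tr}(\Lambda_j^{-1}B_j)\le2\beta\log\frac{\det\Lambda_{j+1}}{\det\Lambda_j}.$$

The sum over $j$ is at most $2\beta d\log(1+T)$.

Let $\mathrm{err}_t$ be the TV term of Lemma 6.1 for the candidate used in round $t$. By (P.5), (P.10) and the Cauchy–Schwarz inequality, on $\mathcal E\cap\mathcal G$ we have

$$\sum_{t>N}\mathrm{err}_t\le\Gamma:=\sqrt T+\sqrt{T\beta d\log(1+T)}=\widetilde{\mathcal O}(S^2\sqrt T).$$

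**Conclusion.** Exploration costs at most $N$. The event $\mathcal E^c$ and the implementation error cost at most 1 each. For every $P$, Lemma 6.1 gives

$$\mathfrak R^f(P,T)\le N+2+\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\sum_j\big((W_j^*-W_j)_++\Delta\big)+(\Delta+2)\Big(2+\sum_{t>N}\mathrm{err}_t\Big)\Big)\,\Big|\,P\Big].$$

The right side is nonnegative, so it also bounds the positive part of the regret. There are at most $H$ windows, and both $\sum_j(W_j^*-W_j)_+$ and $\sum_t\mathrm{err}_t$ are always at most $T$. Averaging over $P$ and using (P.9),

$$\mathbb E_u\big[\mathfrak R^f(P,T)_+\big]\le N+2+H\big(\Delta+\tfrac12\big)+(\Delta+2)(2+\Gamma)+19(\Delta+3).$$

Substituting the parameters proves the regret bound. The operation count was justified in Section 5.2. ∎

### A.3 Proofs of the Corollaries

*Corollary 6.1.* The matrices with entries above $\epsilon$ are covered by countably many supports of the form in Definition 4.1. Fix one of them. For large $T$, the stated $R$ is at most $\rho/d$, so Theorem 6.1 applies. By Markov's inequality, the regret at $T=2^j$ exceeds $j^2$ times the bound of the theorem on a set of relative measure at most $j^{-2}$. The Borel–Cantelli lemma concludes the proof. ∎

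*Corollary 6.2.* Take $d=IS(S-1)$ and apply $D$ separately for each action. In Lemma C.2, use $z_t=O_{a_t}^\dagger\mathbf e_{r_t}$, whose mean given $s_t$ and $a_t$ is $\mathbf e_{s_t}$. To estimate $P_a$, replace the first vector of each pair by $I\,\mathbf 1\{a_{2j-1}=a\}\,z_{2j-1}$.

The two martingales of that lemma keep their increment bounds, with $P_a$ in place of $P$. For the union bound, it suffices to replace $\log(3S^2T)$ by $\log(3IS^2T)$ in $N$.

Lemma C.1 and the path comparison in Section A.1 treat one transition at a time, so they hold with $P_{a_t}$ in round $t$. Section A.2 uses the dynamics only through these results, and it applies with the new $d$. ∎

### A.4 Proof of Theorem 6.2

A Label Cover instance has a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $x$ satisfies $e=(u,v)$ if $\pi_e(x(u))=x(v)$. We use the following result (Arora et al., 1998; Raz, 1998):

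> For every $\delta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges.

Choose $\delta\le\eta/11$ with $1/\delta$ an integer. Number the vertices $1,\dots,n$ so that $u<v$ for every edge $(u,v)$. Throughout, $n$ is large in terms of $\delta$ and $\Sigma$. Put

$$m=n/\delta,\qquad M=n+m,\qquad \mathbb G=\mathbb Z_{m/\delta},\qquad \gamma=\delta/M .$$

**States.** A state consists of:

- a clock $\tau\in\{1,\dots,M\}$;
- an edge $e=(u,v)$;
- a pad $y\in\mathbb G^\Sigma$;
- a secret $z\in\mathbb G$;
- a hint $h\in\Sigma$.

Thus $S$ is polynomial in $n$, and $S\ge1/\gamma$. Take $\nu$, $T$ and $\rho$ as in the statement, and set $\epsilon=\gamma/(2S)$ and $\xi=8S\rho$. Note that $2M\le\delta T$.

**Transitions.** Given a labeling $x$, a *regular* transition advances the clock cyclically. It keeps $(e,y,z)$, except that it redraws them uniformly when the new clock is 1. It also draws a new hint. If the new clock $\tau$ is at most $n$, the hint is set to $x(\tau)$ with probability $\xi$ and is uniform otherwise. If $\tau>n$, the hint is uniform.

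Under $\bar P$, a transition is regular with probability $1-\gamma$ and goes to a uniform state otherwise. Its entries are at least $\gamma/S\ge\epsilon+2S\rho$, since $\rho\le S^{-4}$. Let $P^\circ$ be the same matrix with $\xi=0$. This matrix does not depend on $x$.

**Arms and rewards.** There are two kinds of arms. The *label arm* $\ell\in\Sigma$ has payoff $\mathbf 1\{\tau\le n,\ h=\ell\}$. The *guess arm* $w\in\mathbb G$ has payoff $\mathbf 1\{\tau>n,\ z=w\}$. Each pull produces a signal containing:

- the payoff and the clock;
- the edge, if $\tau=n$;
- for a label arm $\ell$ pulled at $\tau\le n$, a symbol equal to $y(\pi_e(\ell))$ if $\tau=u$, to $z+y(\ell)$ if $\tau=v$, and to a fresh uniform element of $\mathbb G$ otherwise;
- the whole state, independently with probability $\gamma$.

Number the signals $j=1,\dots,J$. Signal $j$ is delivered as the reward

$$\delta+(1-2\delta)\cdot\text{payoff}\pm\delta j/J,$$

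with an independent fair sign. The reward determines the signal. Its mean is an increasing affine function of the payoff and differs from the payoff by at most $\delta$.

We have $I\le S$ and $V\le32S^2$. For each arm, the signals disclosing a state $s$ occupy at most $2|\mathbb G|$ rows. These rows are supported on column $s$ and have total mass $\gamma$. Hence $O_a^\top O_a\succeq\frac{\gamma^2}{2|\mathbb G|}\mathrm{Id}$, and all the size conditions hold.

**The oracle's reward.** Suppose that $x$ satisfies every edge, and let $P$ be in the support. Each entry of $P$ differs from that of $\bar P$ by at most $S\rho\le\gamma/S$. We may therefore still generate the chain with independent coins that make each transition regular with probability $1-\gamma$.

Suppose that the last observed clock is the cyclic predecessor of some $\tau\le n$. Propagate the oracle's posterior on the last state through $\bar P$. Label arm $\ell$ then has expected payoff

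$$(1-\gamma)\Big(\frac{1-\xi}{|\Sigma|}+\xi\,\mathbf 1\{\ell=x(\tau)\}\Big)+\frac{\gamma n}{M|\Sigma|},$$

and each guess arm has expected payoff at most $\gamma$. Arm $x(\tau)$ leads all the others by at least $4S\rho$. The rows of $P$ and $\bar P$ are within $S\rho$ in total variation, so the oracle pulls $x(\tau)$.

Consider now a round with clock above $n$ that is preceded by $M$ regular transitions. In the current cycle, the oracle has played $x$ and has seen $e$. Its symbols at $v$ and at $u$ differ by exactly $z$. Guessing this difference is a rule based on the history, and in every round the myopic choice has expected payoff at least that of any such rule.

Split the rounds after $M$ into blocks of length $M$. For each full block, all transitions into it and within the preceding block are regular with probability at least $1-2\delta$. In that case the rule succeeds in $m\ge(1-\delta)M$ rounds of the block. The oracle's expected payoff is thus at least

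$$(T-2M)(1-2\delta)(1-\delta)\ge(1-4\delta)T,$$

and its expected reward is at least $(1-5\delta)T\ge(1-\eta)T$.

**The learner's reward under $P^\circ$.** Read any $n$ consecutive pulls as a partial labeling of the vertices, with guess arms leaving vertices unlabeled. Let $F$ be the event that one such labeling satisfies more than a $\delta$ fraction of the edges.

Call $M$ consecutive rounds with clocks $1,\dots,M$ a *clean cycle* if all transitions into these rounds are regular and none of them discloses the state. Condition on the past and on the coins that make a cycle clean. Then $e$, $y$, $z$ and the hints are independent and uniform.

Each symbol is uniform given $e$ and the earlier signals. The labeling played in the cycle is therefore independent of $e$. It satisfies $e$ with probability at most $\delta+\omega$, where $\omega$ is the conditional probability that it satisfies more than a $\delta$ fraction of the edges.

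If it does not satisfy $e$, then either no symbol involves $z$, or $z$ is masked by a pad entry that appears in no other symbol. So $z$ remains uniform after the first $n$ rounds. Each wrong guess excludes only one value, so the remaining $m$ pulls find $z$ with probability at most $m/|\mathbb G|=\delta$. The expected payoff of the cycle is thus at most

$$n+m(2\delta+\omega)\le(3\delta+\omega)M .$$

Clean cycles are disjoint, so together they contribute at most $(3\delta+\Pr_{P^\circ}(F))T$. A round $t$ with $M<t\le T-M$ lies outside all clean cycles with probability at most $4M\gamma=4\delta$. Adding the $2M$ boundary rounds and converting payoffs into rewards, we obtain

$$\mathbb E_{P^\circ}\sum_t r_t\le\big(9\delta+\Pr\nolimits_{P^\circ}(F)\big)T. \tag{P.11}$$

**Indistinguishability.** The rows of $P$ and $P^\circ$ differ by at most $2\xi+2S\rho=18S\rho$ in $\ell_1$ norm. The entries of $P^\circ$ are at least $S^{-2}$. Each row therefore has $\chi^2$ divergence at most $324S^4\rho^2$, and the KL divergence between the two laws of the state sequence is at most

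$$324S^4\rho^2T=324/S^2 .$$

By Pinsker's inequality and data processing, the two interactions are within $13/S\le\delta$ in total variation. Together with (P.11), this gives, for every $P$ in the support,

$$\mathbb E_P\sum_t r_t\le\big(10\delta+\Pr\nolimits_{P^\circ}(F)\big)T. \tag{P.12}$$

**The reduction.** Suppose that, for every sufficiently large satisfiable instance, the learner earns more than $\eta T$ on some $P$ in the support. Then (P.12) gives $\Pr_{P^\circ}(F)\ge\delta$.

Both $P^\circ$ and the learner's input can be built without knowing $x$. We can therefore simulate the learner under $P^\circ$ in polynomial time and accept if $F$ occurs. Satisfiable instances are accepted with constant probability, while instances of value at most $\delta$ are never accepted. This implies NP = RP, a contradiction. ∎

## B Comparison with Related Works

The table compares the guarantees for models with a common hidden state. The first two algorithms are stronger in that they hold on every instance against the optimal policy. They leave the cost of planning aside, whereas Theorem 6.2 shows that some restriction on the instances is necessary once this cost is counted.

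| | Zhou et al. (2021) | Russo et al. (2025) | SL-EC | SL-Match |
|---|---|---|---|---|
| Observation model | Unknown | Known | Known | Known |
| Rank condition | All arms jointly, and invertible $P$ | Each action | All arms jointly | All arms jointly |
| Benchmark | Optimal policy | Optimal policy | Myopic action | Any planner |
| Benchmark follows its own history | Yes | Yes | No | Yes |
| Instances | Worst case | Worst case | Worst case | Smoothed |
| Computation | Optimistic POMDP solver | Optimistic POMDP solver | Polynomial | Polynomial, with planner calls |
| Regret | $\widetilde{\mathcal O}(T^{2/3})$ | $\widetilde{\mathcal O}(\sqrt T)$ | $\mathcal O(T^{2/3})$ | $\widetilde{\mathcal O}(\sqrt T+\rho^{-2})$ |

## C Useful Lemmas

The first lemma rests on the classical contraction of the filter (Cappé et al., 2005). We prove the form that we need.

**Lemma C.1.** *Suppose that $\nu$ and all transition matrices below have entries at least $\epsilon$.*

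*(i) If $c$ and $c'$ share their last $L$ pairs, then $\mathrm{TV}(b_P(c),b_P(c'))\le1/T$.*

*(ii) Let $P(\lambda)=P+\lambda A$, for $\lambda\in[0,1]$, be transition matrices with $|A(s,s')|\le\kappa\epsilon$. Then $p(\lambda)=p_{P(\lambda)}(r|c,a)$ satisfies*

$$|\dot p|\le\frac{2\kappa}\epsilon\,p,\qquad|\ddot p|\le\frac{10\kappa^2}{\epsilon^3}\,p .$$

*Proof.* The logarithm of the unnormalized belief obeys

$$v_{j+1}(s')=\log\sum_s e^{v_j(s)}\,O(r_j|s,a_j)\,P(s,s').$$

Let $w(s)\propto e^{v_j(s)}O(r_j|s,a_j)$ and $w_{s'}(s)\propto w(s)P(s,s')$ be probability vectors. Then $w_{s'}\ge\epsilon w$ for every $s'$. Writing $\operatorname{osc}$ for the maximum minus the minimum, every function $g$ therefore satisfies

$$\operatorname{osc}_{s'}\,\mathbb E_{w_{s'}}[g]\le(1-\epsilon)\operatorname{osc}g. \tag{P.13}$$

(i) Before the common pairs, the difference of the two log-beliefs has oscillation at most $2\log(1/\epsilon)$. Interpolate linearly between them and differentiate the recursion. By (P.13), the final difference has oscillation at most $2\log(1/\epsilon)(1-\epsilon)^L\le1/T$. Hence $b_P(c)\ge e^{-1/T}b_P(c')$, which gives the claim.

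(ii) Put $\psi(s)=A(s,s')/P(\lambda)(s,s')$, so that $|\psi|\le\kappa$. Differentiation gives

$$\dot v_{j+1}(s')=\mathbb E_{w_{s'}}[\dot v_j+\psi],\qquad \ddot v_{j+1}(s')=\mathbb E_{w_{s'}}[\ddot v_j-\psi^2]+\mathrm{Var}_{w_{s'}}(\dot v_j+\psi).$$

Both derivatives start at zero. By (P.13), $\operatorname{osc}\dot v_j\le2\kappa/\epsilon$. The variance is then at most $4\kappa^2/\epsilon^2$, and (P.13) gives $\operatorname{osc}\ddot v_j\le5\kappa^2/\epsilon^3$.

Finally, with $v$ the last vector of the recursion,

$$\log p=\log\sum_se^{v(s)}O(r|s,a)-\log\sum_se^{v(s)}.$$

The first derivative of $\log p$ is a difference of two averages of $\dot v$, so its absolute value is at most $2\kappa/\epsilon$. The second is a difference of two averages of $\ddot v$ plus a difference of two variances of $\dot v$, so its absolute value is at most $6\kappa^2/\epsilon^3$. The claim follows from $\ddot p/p=(\log p)''+((\log p)')^2$. ∎

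The next lemma is a randomized version of the estimator of Russo et al. (2024), which is based on consecutive pairs of pulls. We write $O^\dagger$ for the pseudoinverse and $\mathbf e_i$ for a standard basis vector.

**Lemma C.2.** *Pull uniformly random arms for $N$ rounds, and set $z_t=I\cdot O^\dagger\mathbf e_{(a_t,r_t)}$. For $s'$ among the first $S-1$ states, define*

$$\widehat P(s,s')=\frac{\sum_{j\le N/2}z_{2j-1}(s)\,z_{2j}(s')}{\sum_{j\le N/2}z_{2j-1}(s)},$$

*and choose the last column so that the rows sum to one. With probability at least $1-1/T$, all denominators are positive and every entry in the first $S-1$ columns has error at most $R/(d+1)$.*

*Proof.* Let $n=N/2$ and $B=I/\sigma$. Given the states, the vectors $z_t$ are independent, have means $\mathbf e_{s_t}$, and satisfy $\|z_t\|_\infty\le B$. In particular, $B\ge1$.

Given the earlier pairs, $z_{2j-1}(s)$ has mean at least $\epsilon$ and deviates from its mean by at most $2B$. By the Azuma–Hoeffding inequality, the denominator is below $n\epsilon/2$ with probability at most $\exp(-n\epsilon^2/(32B^2))$.

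The variables $z_{2j-1}(s)\,(z_{2j}(s')-P(s,s'))$ are martingale differences bounded by $2B^2$. Their sum exceeds $\frac{n\epsilon R}{2(d+1)}$ in absolute value with probability at most

$$2\exp\Big(-\frac{n\epsilon^2R^2}{32B^4(d+1)^2}\Big).$$

The estimation error is this sum divided by the denominator. A union bound and the choice of $N$ complete the proof. ∎

**Proposition C.3** (Applegate and Kannan, 1991; see also Lovász and Vempala, 2007). *Let $\mathcal L$ be a positive function on $[-1,1]^d$ whose logarithm is concave and $\Lambda$-Lipschitz. For every $\zeta>0$, one can sample within total variation $\zeta$ of the density proportional to $\mathcal L$, using $\mathrm{poly}(d,\Lambda,1/\zeta)$ operations and evaluations of $\mathcal L$.*
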